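# Dimension and Margin Bounds for Invariant Kernels by Averaging and Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel is invariant under a permutation group if applying the same group element to both arguments preserves its value. Doliwa, Kallweit, and Simon showed that invariance limits how well a single binary function $f$ can be represented. For bit flips on the Boolean cube, the average margin is at most $\|\hat f\|_\infty$ and the dimension is at least $\|\hat f\|_\infty^{-1}$. We give short proofs of their bounds in the most general form, for every permutation group on a finite domain. The only tools are the Cauchy–Schwarz inequality and the singular value decomposition. In particular, Forster's theorem on sign matrices is no longer needed. The isotropic-position argument behind it is replaced by dividing each row of a matrix by its mean absolute value.

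## 1 Introduction

Most limitations of linear classifiers are stated for families of functions, written as sign matrices. Forster [6] proved that a real matrix with sign pattern $M\in\{-1,1\}^{m\times n}$ has rank at least $\sqrt{mn}/\|M\|$. Forster and Simon [7] refined this bound and treated the average margin. Doliwa, Kallweit, and Simon [5] transferred these results to a single function $f$. They observed that a kernel which is invariant under a group represents all translates of $f$ equally well, and they applied the known bounds to the matrix of translates.

Their proof has three parts:

- Weight vectors and margins are transported along the group [5, Lemmas 2 and 3, Corollary 4].
- Three inequalities are imported from [6, 7].
- For Abelian groups, the singular values are found through Fourier analysis of functions of two arguments [5, Lemma 8 through Corollary 11].

The main difficulty lies in the second part. The imported dimension bounds rest on Forster's lemma that vectors in general position can be made isotropic by a linear map followed by normalization. This requires a perturbation to general position and a nontrivial existence proof. The exposition by Alon, Moran, and Yehudayoff [2] takes the same route. We know of no later simplification of the general results of [5].

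In this paper, we keep the matrix of translates and prove the bounds directly. For the margin, we average one squared norm over the group. For the dimension, we normalize the rows of a matrix and observe that the group then normalizes the columns as well. The third part shrinks to one identity. No result of [5, 6, 7] is assumed, and the group need not be Abelian or transitive.

Several ingredients have a history. The closest relative of our dimension proof is Bruck's argument [4] for polynomial threshold functions (see also [9, Chapter 5]). On the Boolean cube, our proof is essentially his argument in matrix form. The row normalization is what carries it to arbitrary group actions. Matrix scaling was used for rank bounds by Barak, Dvir, Wigderson, and Yehudayoff [3], where it replaced a variant of Forster's lemma in a problem about zero patterns. Kwan and Wigderson [8] used it to study the inertia bound. Our margin proof starts from the known optimality of the signed mean of the feature vectors [10] and ends with the norm estimate that underlies the margin bounds of [6, 7]. The square of the resulting bound also appears, as "$G$-alignment", in work of Abbe and Boix-Adserà [1] on gradient descent.

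Section 2 fixes notation. Section 3 contains the complete proofs of the general bounds. Sections 4 and 5 specialize them to Abelian groups and to the Boolean cube. Section 6 closes with a remark and an open problem.

## 2 Definitions and Notations

### 2.1 Preliminaries

Real functions on a finite domain $D$ are viewed as column vectors. Inner products and norms of vectors are Euclidean, without normalization. The singular values of a matrix $M$ are $s_1(M)\ge s_2(M)\ge\cdots$, continued by zeros. We write $\|M\|=s_1(M)$ for the spectral norm and $\|M\|_F^2$ for the sum of the squared entries.

Let $\mathcal G$ be a group of permutations of $D$. For $g:D\to\mathbb R$ and $\sigma\in\mathcal G$, put $g_\sigma(x):=g(\sigma(x))$. For a target function $f:D\to\{-1,1\}$, let $M^{f,\mathcal G}$ be the $(D\times\mathcal G)$-matrix with columns $f_\sigma$.

### 2.2 Kernel-based Classification

A *kernel* is a matrix of the form $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ with a feature map $\Phi:D\to\mathbb R^d$. Thus $\operatorname{rank}K\le d$. The kernel is *$\mathcal G$-invariant* if
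$$K(\sigma(x),\sigma(y))=K(x,y)\qquad\text{for all }x,y\in D,\ \sigma\in\mathcal G .$$

A dual vector $\alpha:D\to\mathbb R$ determines the weight vector $w=\sum_y\alpha(y)\Phi(y)$ and the function
$$h(x):=\langle w,\Phi(x)\rangle=(K\alpha)(x).$$
It *represents $f$ correctly* if $f(x)h(x)>0$ for all $x$. The least $d$ for which this is possible with a $\mathcal G$-invariant kernel is denoted by $d_{\mathcal G}(f)$.

The best *average margin* for $K$ is
$$\overline\mu_K(f):=\sup_\alpha\ \frac1{|D|}\sum_{x\in D}\frac{f(x)\langle w,\Phi(x)\rangle}{\|w\|\,\|\Phi(x)\|},$$
where $w$ and all $\Phi(x)$ are required to be nonzero. Its supremum over all $\mathcal G$-invariant kernels is $\overline\mu_{\mathcal G}(f)$. An upper bound on the average margin also bounds the minimum margin over $x$.

## 3 Bounds for a General Notion of Invariance

### 3.1 The Margin Bound

The first result is Theorem 5 of [5].

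**Theorem 1** *For every permutation group $\mathcal G$ on a finite domain $D$ and every $f:D\to\{-1,1\}$,*
$$\overline\mu_{\mathcal G}(f)\le\frac{\|M^{f,\mathcal G}\|}{\sqrt{|D|\,|\mathcal G|}} .$$

**Proof:** Let $K$ be $\mathcal G$-invariant, let $M=M^{f,\mathcal G}$, and let $U$ be the matrix with rows $\Phi(x)/\|\Phi(x)\|$. A unit vector $w$ has average margin $\langle w,U^\top f\rangle/|D|$, so Cauchy–Schwarz gives
$$\overline\mu_K(f)=\|U^\top f\|/|D| . \tag{1}$$
By invariance, the number
$$\|U^\top f_\sigma\|^2=\sum_{x,y\in D}\frac{f(\sigma(x))\,f(\sigma(y))\,K(x,y)}{\sqrt{K(x,x)K(y,y)}}$$
does not depend on $\sigma$. Summing over $\sigma$, we get
$$|\mathcal G|\cdot\|U^\top f\|^2=\|M^\top U\|_F^2\le\|M\|^2\,\|U\|_F^2=\|M\|^2\cdot|D| ,$$
where the inequality holds column by column. Substituting this into (1) proves the claim. ∎

### 3.2 The Dimension Bound

Call a real matrix *balanced* if every row and every column has mean absolute value $1$.

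**Lemma 2** *If $A\in\mathbb R^{m\times n}$ is balanced and has sign pattern $M\in\{-1,1\}^{m\times n}$, then $\operatorname{rank}A\ge\sqrt{mn}/\|M\|$.*

**Proof:** For unit vectors $p$ and $q$, Cauchy–Schwarz gives
$$|p^\top Aq|\le\Big(\sum_{i,j}|A_{i,j}|\,p(i)^2\Big)^{1/2}\Big(\sum_{i,j}|A_{i,j}|\,q(j)^2\Big)^{1/2}=\sqrt{n}\,\sqrt m .$$
Thus $\|A\|\le\sqrt{mn}$. (This is Schur's classical test.) Let $k=\operatorname{rank}A$, and take a singular value decomposition $A=\sum_{l=1}^k s_l(A)\,p_lq_l^\top$. Then
$$mn=\sum_{i,j}M_{i,j}A_{i,j}=\sum_{l=1}^k s_l(A)\,p_l^\top Mq_l\le\sqrt{mn}\,\sum_{l=1}^k|p_l^\top Mq_l| . \tag{2}$$
The last sum is at most $k\|M\|$. ∎

Invariance supplies a balanced matrix by an explicit formula. This yields Corollary 6 of [5].

**Theorem 3** *For every permutation group $\mathcal G$ on a finite domain $D$ and every $f:D\to\{-1,1\}$,*
$$d_{\mathcal G}(f)\ge\frac{\sqrt{|D|\,|\mathcal G|}}{\|M^{f,\mathcal G}\|} .$$

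**Proof:** Let $K$ be a $\mathcal G$-invariant kernel with feature space $\mathbb R^d$, and suppose that $h=K\alpha$ satisfies $f(x)h(x)>0$ for all $x$. For every $\sigma\in\mathcal G$,
$$h_\sigma(x)=\sum_{y\in D}K(\sigma(x),\sigma(y))\,\alpha(\sigma(y))=(K\alpha_\sigma)(x).$$
Hence the matrix with columns $h_\sigma$ has rank at most $\operatorname{rank}K\le d$. Its sign pattern is $M^{f,\mathcal G}$. Divide each row by its mean absolute value:
$$A_{x,\sigma}:=\frac{h(\sigma(x))}{c(x)},\qquad c(x):=\frac1{|\mathcal G|}\sum_{\tau\in\mathcal G}|h(\tau(x))|>0 .$$
This changes neither the rank nor the signs. Every row of $A$, and therefore $A$ as a whole, has mean absolute value $1$.

Since $\mathcal G$ is a group, $c(\sigma(x))=c(x)$. Column $\sigma$ of $A$ is therefore $(h/c)_\sigma$, a rearrangement of the fixed vector $h/c$. So all columns have the same mean absolute value, which must be $1$. Thus $A$ is balanced, and Lemma 2 applies. ∎

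A more careful estimate of the last sum in (2) takes further singular values into account.

**Corollary 4** *Let $d=d_{\mathcal G}(f)$ and $M=M^{f,\mathcal G}$. Then*
$$\sum_{j=1}^d s_j(M)\ge\sqrt{|D|\,|\mathcal G|}\qquad\text{and}\qquad d\cdot\sum_{j=1}^d s_j(M)^2\ge|D|\,|\mathcal G| .$$

**Proof:** Apply (2) to the matrix $A$ just constructed, whose rank is $k\le d$. What remains is Ky Fan's standard inequality, which we verify. Take a singular value decomposition $M=\sum_j s_j(M)\,a_jb_j^\top$ and put
$$\theta_j:=\sum_{l=1}^k|\langle p_l,a_j\rangle|\,|\langle q_l,b_j\rangle| .$$
The four systems $(p_l)$, $(q_l)$, $(a_j)$, $(b_j)$ are orthonormal. Cauchy–Schwarz in $l$ therefore gives $\theta_j\le1$, and Cauchy–Schwarz in $j$ gives $\sum_j\theta_j\le k\le d$. Since the singular values are nonincreasing,
$$\sqrt{|D|\,|\mathcal G|}\le\sum_{l=1}^k|p_l^\top Mq_l|\le\sum_j\theta_j\,s_j(M)\le\sum_{j=1}^d s_j(M).$$
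The second assertion follows from the first by Cauchy–Schwarz. ∎

The second assertion is Corollary 7 of [5]. It is printed there with right-hand side $1$, but the argument given there yields $|D|\,|\mathcal G|$, and the applications need this larger value. The first assertion sharpens it.

## 4 Rotation-invariant Kernels

Let $(D,+)$ be a finite Abelian group, and let $\mathcal G$ consist of the translations $x\mapsto x+a$, so that $|\mathcal G|=|D|$. Following [5], we call the $\mathcal G$-invariant kernels *rotation-invariant* and write $\overline\mu_{rot}$ and $d_{rot}$ for the two parameters.

The characters $\chi$ of $D$ form an orthogonal basis of $\mathbb C^D$, and each has length $\sqrt{|D|}$. The Fourier coefficients of $f$ are
$$\hat f(\chi):=\frac1{|D|}\sum_{y\in D}f(y)\overline{\chi(y)} .$$
We list them so that $\|\hat f\|_\infty=|\hat f_1|\ge|\hat f_2|\ge\cdots$.

**Lemma 5** *The singular values of $M=M^{f,\mathcal G}$ are the numbers $|D|\cdot|\hat f(\chi)|$.*

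**Proof:** Substituting $y=x+a$ gives
$$(M\overline\chi)(x)=\sum_{a\in D}f(x+a)\overline{\chi(a)}=|D|\,\hat f(\chi)\,\chi(x).$$
So $M$ is diagonal, with entries $|D|\hat f(\chi)$, with respect to the pair of orthonormal bases $(\overline\chi/\sqrt{|D|})$ and $(\chi/\sqrt{|D|})$. ∎

Inserting these values into Theorem 1, Theorem 3, and Corollary 4 gives the following statement, which contains Corollaries 12–14 of [5].

**Corollary 6** *Let $f:D\to\{-1,1\}$ and $d=d_{rot}(f)$. Then*
$$\overline\mu_{rot}(f)\le\|\hat f\|_\infty,\qquad d\ge\|\hat f\|_\infty^{-1},\qquad d\cdot\sum_{j=1}^d|\hat f_j|^2\ge\Big(\sum_{j=1}^d|\hat f_j|\Big)^2\ge1 .$$

## 5 Reflection-invariant Kernels

The cube $D=\{-1,1\}^n$ is an Abelian group under the componentwise product $x\circ y$, and its characters are the parity functions. A kernel is *reflection-invariant* if $K(x\circ a,y\circ a)=K(x,y)$ for all $x,y,a\in D$. This is rotation-invariance for the cube. Corollary 6 therefore specializes to Theorem 22 and Corollaries 23 and 24 of [5].

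**Theorem 7** *Let $f:\{-1,1\}^n\to\{-1,1\}$, and let $K$ be reflection-invariant. Then $\overline\mu_K(f)\le\|\hat f\|_\infty$. The least dimension $d$ in which such a kernel represents $f$ correctly satisfies*
$$d\ge\|\hat f\|_\infty^{-1}\qquad\text{and}\qquad d\cdot\sum_{j=1}^d|\hat f_j|^2\ge1 .$$

On the cube, the sharper inequality $\sum_{j\le d}|\hat f_j|\ge1$ corresponds to the known bound for polynomial threshold functions with $d$ monomials [4, 9].

The margin bound on the cube can also be read directly from (1). An invariant kernel has constant diagonal, which we scale to $1$. It depends only on $x\circ y$, so it has the standard expansion
$$K(x,y)=\sum_\chi\lambda_\chi\,\chi(x)\chi(y).$$
Here $\lambda_\chi\ge0$ because $2^n\lambda_\chi$ is an eigenvalue of $K$, and $\sum_\chi\lambda_\chi=K(x,x)=1$. Now (1) becomes
$$\overline\mu_K(f)^2=4^{-n}f^\top Kf=\sum_\chi\lambda_\chi\,\hat f(\chi)^2 .$$
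This convex combination is at most $\|\hat f\|_\infty^2$. Equality holds when all weight lies on a coefficient of largest absolute value, so the margin bound is attained for every $f$.

## 6 Remarks and Open Problems

Lemma 2 is also useful without a group. Sinkhorn's theorem [11] states that a matrix with positive entries can be given any prescribed positive row and column sums with equal totals, by multiplying its rows and columns by positive numbers. Applied to $(|A_{i,j}|)$, it balances any real matrix $A$ without zero entries and preserves rank and signs. Lemma 2 then gives Forster's bound for arbitrary sign matrices. Sections 3–5 do not use Sinkhorn's theorem, because there one normalization of the rows already balances the matrix.

Doliwa, Kallweit, and Simon ask for methods that cover wider classes of kernels. The proof of Theorem 3 uses invariance only to place all translates of $h$ in the column space of $K$. It therefore holds for every kernel whose column space is closed under $g\mapsto g_\sigma$. We leave open which dimension bounds survive when the column space is only approximately closed under these maps.
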